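\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vone}{\vec{1}}
\newcommand{\tO}{\tilde{O}}

\begin{document}
\title{Beyond the $1/\epsilon$ Rate for Packing and Covering Problems\\ via Constraint Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Rao and Mahoney showed that a covering linear program with $N$ non-zeros can be solved to relative error $\epsilon$ in time $\tO(N/\epsilon)$, matching the bound of Allen-Zhu and Orecchia for packing. The factor $1/\epsilon$ was recently shown to be necessary for deterministic methods that see the matrix only through matrix-vector products. This raises the question of how much can be gained by reading individual entries. We give a width-independent randomized algorithm that solves both problems in expected time
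\[
\tO\Big(N+\frac{N^{2/3}D^{1/3}}{\epsilon^{2/3}}+\frac{\sqrt{Nd}}{\epsilon}\Big)
\;\le\;\tO\Big(\frac{N}{\epsilon^{2/3}}+\frac{d}{\epsilon^{4/3}}\Big),
\]
where $d$ is the smaller and $D$ the larger dimension of the matrix. The first bound is always $\tO(N/\epsilon)$, and it is $\tO(N/\epsilon^{2/3})$ once $N\ge d/\epsilon^{2/3}$, even if every constraint has constant size. The algorithm also solves mixed packing-covering systems, with $d$ the number of variables and $D$ the number of constraints. It rests on two tools: a random shift of the constraints that leaves only $\tO(d)$ of them nearly tight at any nearly feasible point, and an averaging step that limits how often the iterates can move.
\end{abstract}

\section{Introduction}

After its rows and columns are scaled, a fractional covering problem is a linear program (LP)
\begin{equation}\label{eq:cov}
\min_{x\ge 0}\{\vone^Tx: Ax\ge\vone\},
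\end{equation}
where $A\in\R^{m\times n}_{\ge0}$ has no zero row or column. Its dual is the fractional packing problem
\begin{equation}\label{eq:pack}
\max_{y\ge 0}\{\vone^Ty: A^Ty\le\vone\}.
\end{equation}
We call their feasible points \emph{covers} and \emph{packings}, and we write $\opt$ for their common value. The goal is a cover of cost at most $(1+\epsilon)\opt$ and a packing of value at least $(1-\epsilon)\opt$. Throughout, $0<\epsilon\le1/2$, $N$ is the number of non-zeros of $A$, $d=\min\{m,n\}$ and $D=\max\{m,n\}$. The notation $\tO$ hides powers of $\log(N/\epsilon)$.

Interior point methods solve these problems to high accuracy, now in matrix multiplication time~\cite{JKZ26}, but on large sparse inputs this is far from linear. Starting with Luby and Nisan~\cite{LN93}, much work has therefore gone into nearly linear time solvers that are \emph{width-independent}, meaning that their running time has no polynomial dependence on the entries of $A$. These solvers come in two families. The first uses multiplicative weights, and it includes the $\tO(N+D/\epsilon^2)$ algorithm of Koufogiannakis and Young~\cite{KY14}. The second uses accelerated first-order methods. Here Allen-Zhu and Orecchia~\cite{AO15} obtained $\tO(N/\epsilon)$ for packing, and Wang, Rao and Mahoney~\cite{WRM16} obtained the same bound for covering by diameter reduction. Recently, Diakonikolas and Kornowski~\cite{DK26} achieved $\tO(N/\epsilon)$ work deterministically and in parallel. They also proved that deterministic algorithms restricted to matrix-vector products need $\Omega(\epsilon^{-1}\log(1/\epsilon))$ of them. Their paper surveys the area, including concurrent work.

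In this paper, we solve both~\eqref{eq:cov} and~\eqref{eq:pack} in expected time%
\footnote{We count operations on real numbers: arithmetic, comparisons, rounding, $\exp$, $\log$, and drawing a uniform number from $[0,1]$. The count does not depend on the sizes of the entries of $A$. We do not analyze bit complexity.}
\begin{equation}\label{eq:time}
\tO\Big(N+\frac{N^{2/3}D^{1/3}}{\epsilon^{2/3}}+\frac{\sqrt{Nd}}{\epsilon}\Big).
\end{equation}
Since $D\le N$ and $\sqrt{Nd}/\epsilon\le N/\epsilon^{2/3}+d/\epsilon^{4/3}$, this is $\tO(N/\epsilon^{2/3}+d/\epsilon^{4/3})$. Up to logarithms, \eqref{eq:time} improves the main theorem of~\cite{WRM16} by a factor of at least $\min\{\epsilon^{-1/3},\sqrt{N/d}\}$. It is also never worse than the bound of~\cite{KY14}, as each term is at most a weighted geometric mean of $N$ and $D/\epsilon^2$. There is no gain when $N=O(d)$, and our logarithmic factors are larger than those of~\cite{WRM16}. The lower bound of~\cite{DK26} does not apply to our algorithm, which is randomized and reads single entries.

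Two further comparisons help to place the result.
\begin{itemize}
\item
For zero-sum games with bounded payoffs and \emph{additive} error, variance reduction gives time $\tO(N+\sqrt{ND}/\epsilon)$~\cite{CJST19}. The middle term of~\eqref{eq:time} equals $N^{1/3}(\sqrt{ND}/\epsilon)^{2/3}$, so our bound is never larger. It can be polynomially smaller, because $\sqrt{ND}/\epsilon$ is no better than $N/\epsilon$ when $N=O(D)$. For example, take fractional vertex cover in a $3$-uniform hypergraph with $d$ vertices and $d^{1.2}$ edges, and let $\epsilon=d^{-0.3}$. Both of these expressions are of order $d^{1.5}$, while~\eqref{eq:time} is $\tO(d^{1.4})$.

The result closest in form to ours is due to Carmon, Jambulapati, Jin and Sidford~\cite{CJJS24}. They find one player's strategy in a dense game, again with additive error, in time $\tO(Dd+D(d/\epsilon)^{2/3}+d/\epsilon^2)$, and they propose adding variance reduction as future work. After the payoffs are shifted into $[1,3]$, our solver finds both strategies in time $\tO(Dd+D(d/\epsilon)^{2/3}+d\sqrt{D}/\epsilon)$. The last term here is the geometric mean of their first and last terms.
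\item
Our algorithm handles \emph{mixed} systems, in which packing and covering constraints act on the same variables. With $n$ variables and $m$ constraints it takes time $\tO(N+N^{2/3}m^{1/3}/\epsilon^{2/3}+\sqrt{Nn}/\epsilon)$. Earlier bounds include $\tO(N/\epsilon^2)$~\cite{Young14}, $\tO(N/\epsilon+m/\epsilon^2+n/\epsilon^3)$~\cite{CQ18}, and $\tO(Ns/\epsilon)$ for constraints with at most $s$ non-zeros~\cite{BSW19}.
\end{itemize}

Section~\ref{sec:high} explains the obstacles informally and identifies the ideas we borrow. Section~\ref{sec:reduction} presents the constraint reduction method. Section~\ref{sec:solver} gives the solver and its analysis, and three routine proofs appear in Appendix~\ref{app:proofs}.

\section{High-level Description of Obstacles}\label{sec:high}

Suppose that $m\gg n$. Our starting point is a primal-dual process run for $T=\tO(1/\epsilon)$ units of continuous time. Each constraint has a multiplier that grows as the constraint accumulates violation, the variables respond to the multipliers, and the answer is a time average. Processes of this kind conserve a potential function~\cite{MPP18}. One matrix-vector product per unit of time already costs $N/\epsilon$, and there are three obstacles to doing better.
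\begin{itemize}
\item
\emph{The iterates keep moving.} As in~\cite{GK95,KY14}, we replace products by random increments. As in variance reduction~\cite{CJST19}, we sample only the difference from a stored reference point, which we call the anchor. Each coordinate keeps its anchor until it has moved by a factor $1\pm\beta$, much as in robust interior point methods~\cite{CLS19}. A conservative process may oscillate and force such updates forever. We therefore move the coordinate \emph{and} its anchor to their midpoint, a coordinate-wise relative of the Lookahead step~\cite{ZLHB19}. Each such move raises a logarithmic potential that is bounded above, and as a result all anchor updates cost $\tO(N/\beta^2)$ in total. Logarithmic barriers were used to bound the squared movement of learning dynamics in~\cite{AFKLLS22}.
\item
\emph{There are too many multipliers.} Simulating one multiplier takes about $(\beta/\epsilon)^2$ samples, so simulating them all leads at best to $\sqrt{Nm}/\epsilon$. We relax each constraint by a random amount below $\epsilon$. After this, only $\tO(n)$ constraints are nearly tight at any time, and the others can sleep with multiplier zero. The sampling cost falls to $\tO(n\beta^2/\epsilon^2)$. The proof is a form of the $\epsilon$-net argument~\cite{HW87} that underlies constraint sampling for LPs~\cite{Clarkson95}. It uses memoryless shifts, as does the graph decomposition of~\cite{MPX13}.
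\item
\emph{Sleeping constraints must be woken on time.} For this it suffices to know the accumulated slack of each constraint to within a constant. The anchors account for all but about $\beta/\epsilon$ of it. For a constraint with $s$ non-zeros, we track the remainder at cost $\tO(\sqrt{s}\,\beta/\epsilon)$ by sampling between exact recomputations. This is the square-root saving known from distributed count tracking~\cite{HYZ12}.
\end{itemize}
The total cost is $\tO(N/\beta^2+\beta\sqrt{Nm}/\epsilon+n\beta^2/\epsilon^2)$, and the best $\beta$ gives~\eqref{eq:time}. The algorithm also produces dual solutions, so when $m<n$ we can run it on the dual LP.

\section{Constraint Reduction Method for Packing and Covering Problems}\label{sec:reduction}

We treat both kinds of constraint together. Partition the rows of $A$ into sets $P$ and $C$, and consider the system
\begin{equation}\label{eq:mixed}
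x\ge0,\qquad A_{j:}x\le1\quad(j\in P),\qquad A_{j:}x\ge1\quad(j\in C).
\end{equation}
A vector $x\ge0$ is \emph{$\epsilon$-feasible} if it violates no row by more than $\epsilon$. We assume that every column has a positive entry in some row of $P$. This assumption is removed in Section~\ref{sec:extract}.

We homogenize~\eqref{eq:mixed} with a variable $x_0$. Let $B$ be the matrix with columns $0,\dots,n$ and rows
\[
B_{j:}=(-1,\,A_{j:})\quad(j\in P),\qquad B_{j:}=(1,\,-A_{j:})\quad(j\in C).
\]
The constraints become $Bx\le0$ with $x_0=1$. We write $|B|$ for the entrywise absolute value, and a product $A_{j:}x$ always omits coordinate $0$.

The letter $i$ denotes a column, $j$ a row, and $k$ either one; the two index sets are regarded as disjoint. Let $s_k$ be the number of non-zeros in row or column $k$ of $B$. Define weights $c_0=1$ and $c_k=\max\{1/n,\,s_k/(2N)\}$ for $k\neq 0$. Since $B$ has at most $2N$ non-zeros, for every $k$ and every set $S$ of rows we have
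\begin{equation}\label{eq:weights}
c_k\ge\frac1n,\qquad s_k\le2Nc_k,\qquad \sum_ic_i\le3,\qquad \sum_{j\in S}c_j\le\frac{|S|}{n}+1.
\end{equation}
For a sufficiently large absolute constant $K$, put
\[
L=\lceil K\ln(N/\epsilon)\rceil,\qquad T=\lceil 12L/\epsilon\rceil .
\]

Draw independent integers $E_j\ge0$ with $\Pr[E_j\ge\ell]=2^{-\ell}$, and give row $j$ the \emph{shift} $\xi_j=8(L-E_j)$. The \emph{height} of row $j$ at a point $X\in\R^{n+1}$ is
\[
H_j(X)=\xi_j-(BX)_j .
\]
We call $X$ \emph{admissible} if $H_j(X)\ge-4$ for all $j$, and we call row $j$ \emph{low} at $X$ if $H_j(X)\le3$. An admissible point has $(BX)_j\le8L+4\le\epsilon T$. Hence
\begin{equation}\label{eq:primal}
X\ge0\text{ admissible and }X_0=T\quad\Longrightarrow\quad (X_1,\dots,X_n)/T\text{ is $\epsilon$-feasible}.
\end{equation}
The next lemma holds for all points simultaneously, so it applies to iterates that depend on the shifts.

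\begin{lemma}\label{lem:shift}
With probability at least $0.99$, all shifts are at least $8$, and at most $nL$ rows are low at any admissible point.
\end{lemma}
\begin{proof}
With probability at least $1-m2^{-L}$ we have $E_j<L$ for all $j$, which is the first claim.

For a point $X$, let $\ell_j(X)$ be the least $\ell\in\{0,\dots,L-1\}$ with $8(L-\ell)-(BX)_j\le3$, or $L$ if there is none. The vector $\ell(X)$ does not depend on the shifts. It is determined by which of $mL$ fixed closed halfspaces contain $X$. An arrangement of $h$ hyperplanes in $\R^r$ has at most $\sum_{a\le r}\binom{h}{a}\le(h+1)^r$ open cells~\cite[Section 6.1]{Matousek02}, and enlarging the halfspaces slightly puts a representative of each membership pattern in an open cell. So $\ell(X)$ takes at most $(mL+1)^{2n}$ values.

Suppose that $E_j<L$ for all $j$. Then row $j$ is low exactly when $E_j\ge\ell_j(X)$, and $E_j>\ell_j(X)$ forces $H_j(X)\le-5$. At an admissible point we thus have $E_j\le\ell_j(X)$ for all $j$, with equality exactly for the low rows. For a fixed vector $\ell$, consider
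\[
Z_\ell=\prod_j\big(\mathbf 1[E_j<\ell_j]+2\cdot\mathbf 1[E_j=\ell_j]\big),
\qquad
\E Z_\ell=\prod_j\big(1-2^{-\ell_j}+2\cdot2^{-\ell_j-1}\big)=1 .
\]
An admissible $X$ with more than $nL$ low rows has $Z_{\ell(X)}>2^{nL}$. By Markov's inequality and a union bound, the lemma fails with probability at most $m2^{-L}+\big((mL+1)^22^{-L}\big)^n\le0.01$.
\end{proof}

Call the shifts \emph{good} if they have the properties in Lemma~\ref{lem:shift}. We also need a version of the lemma along a path, and here we use the non-negativity of $A$.

\begin{lemma}\label{lem:path}
Let the shifts be good, and let $X(t)=\int_0^tx(u)\,du$ with $x\ge0$. Suppose that $X(t)$ is admissible on $[0,t^*]$ and that $X_0(t^*)\le T$. Put $S(t)=\{j:H_j(X(t))\le2\}$. Then
\[
\int_0^{t^*}\sum_{j\in S(t)}c_j\,x_0\,dt\le3TL,
\qquad
\int_0^{t^*}\sum_{j\in S(t)}c_j\,(|B|x)_j\,dt\le24TL .
\]
\end{lemma}
\begin{proof}
Cut $[0,t^*]$ into at most $T$ intervals, on each of which $X_0$ grows by at most $1$. Fix one interval, and let $U$ be the union of the sets $S(t)$ over it. The height of a covering row is $\xi_j+A_{j:}X-X_0$, which can fall by at most $1$ within the interval. So the covering rows of $U$ are low at the left endpoint. The height of a packing row is $\xi_j+X_0-A_{j:}X$, which can rise by at most $1$. So the packing rows of $U$ are low at the right endpoint. Thus $|U|\le2nL$, and $\sum_{j\in U}c_j\le3L$ by~\eqref{eq:weights}. Summing over the intervals gives the first bound.

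For the second, note that $(|B|x)_j=2x_0\pm(Bx)_j$, with a sign that depends only on $j$. At the first and the last time in the interval at which $j\in S(t)$, the height of $j$ lies in $[-4,2]$. The integral of $(|B|x)_j$ between these two times is therefore at most $2+6=8$.
\end{proof}

\section{A Faster Solver for (Mixed) Packing and Covering LPs}\label{sec:solver}

Section~\ref{sec:prelim} sets up the state of the solver, and Section~\ref{sec:alg} states the algorithm and the main theorems. We analyze its sampling step in Section~\ref{sec:sampling} and its averaging step in Section~\ref{sec:averaging}. Section~\ref{sec:coupling} combines the two to bound the running time, and Section~\ref{sec:extract} verifies the output.

\subsection{Preliminaries and Choice of Parameters}\label{sec:prelim}

Fix $\beta\in[\sqrt\epsilon/4,\,1/4]$, and set
\[
\eta=\frac1{3TL},\qquad
\delta=\frac{\eta}{48\beta},\qquad
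Q=\Big\lceil\frac{8L}{\delta^2}\Big\rceil,\qquad
\Lambda=\frac{7m}{\eta},\qquad
\gamma_j=\frac1{4L\sqrt{s_j}} .
\]
Then $\eta\le\epsilon/36\le\beta^2$, so $\eta\le\beta/4$ and $\delta\le\beta/48$. Let $\hat B=B+\eta|B|$. It has the same signs as $B$, and $|\hat B|\le2|B|$. Let $p_0=1$, and let $p_i=\frac1m\sum_{j\in P}A_{ji}>0$ for $i\ge1$.

Every index $k$ has a \emph{price} $z_k>0$ and an \emph{anchor} $\bar z_k>0$, and we write $w_k=c_k/\bar z_k$. Every row is \emph{awake}, \emph{asleep} or \emph{retired}. A row that is not awake has $z_j=\bar z_j=1$. The primal and dual iterates and their anchored values are
\[
x_i=\frac{c_i}{z_i},\qquad \bar x_i=w_i,\qquad
y_j=\begin{cases}c_j\big(1/z_j-1+\eta\big)&j\text{ awake},\\0&\text{otherwise},\end{cases}
\qquad \bar y_j=w_j-c_j .
\]
In particular, $y_j=\bar y_j=0$ if $j$ is not awake. The normalized deviations and the step sizes are
\[
\rho_i=\frac{x_i-\bar x_i}{2\beta w_i},\qquad
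\rho_j=\frac{y_j-\bar y_j}{2\beta w_j},\qquad
h_i=\min\{\delta\bar z_i,\,g_i\},\qquad h_j=\delta\bar z_j ,
\]
where $g_i$ is a \emph{cap} maintained by the algorithm. These quantities vary with a continuous time $t$, and we use the integrals from time $0$
\[
X=\int x,\qquad Y=\int y,\qquad W_j=\int w_j\,\mathbf 1[j\text{ awake}],\qquad G_j=\int(|B|\bar x)_j .
\]
We abbreviate $H_j(X(t))$ to $H_j$ or $H_j(t)$. Every row that has not retired keeps an estimate $\tilde H_j$ of its height.

Random updates are triggered by Poisson \emph{clocks}, whose rates depend on the current state. We use the following standard Bernstein-type inequality, proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:conc}
Consider finitely many clocks $q$ on an interval $(\sigma,\sigma']$ between stopping times. Suppose that their rates $\lambda_q$, and numbers $\Delta_q$ and $b_q$, are predictable and satisfy $|\Delta_q|\le b_q\le g$, where $g>0$ is known at time $\sigma$. Define
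\[
M(t)=\sum_{\text{rings in }(\sigma,t]}\Delta_q-\int_\sigma^t\sum_q\lambda_q\Delta_q,
\qquad
V(t)=\int_\sigma^t\sum_q\lambda_qb_q .
\]
For each $\theta\in(0,1]$, with probability at least $1-e^{-L}$ we have $M(t)\le\theta V(t)+gL/\theta$ throughout the interval.
\end{lemma}

We call $M$ the \emph{noise} of the clocks. The lemma applies equally to $-M$.

\subsection{A Randomized Primal-Dual Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} is described in continuous time. An \emph{event} is a moment at which a clock rings or a rule applies. The process can be simulated exactly, from one event to the next, so there is no discretization error.

\begin{algorithm}[ht]
\caption{Primal-dual method with sleeping constraints}\label{alg:main}
\textbf{Start.} Draw the shifts. Set $z_i=\bar z_i=p_i$ and $g_i=\delta p_i/L$. All rows are asleep, with $\tilde H_j=\xi_j$.

\smallskip
\textbf{Drift.} Between events, $z_i$ changes at rate $(\hat B^T\bar y)_i$, and $\tilde H_j$ at rate $-(B\bar x)_j$. If $j$ is awake, $z_j$ also changes at rate $-(B\bar x)_j$, except that it is not allowed to rise above $1$.

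\smallskip
\textbf{Sampling step.} Each non-zero $B_{ji}$ has three clocks. When one rings, make the jump shown.
\begin{center}
\begin{tabular}{llll}
clock & runs while & rate & jump\\ \hline
row & $j$ is awake & $2\beta|B_{ji}|w_i/h_j$ & $z_j\leftarrow\min\{1,\,z_j-\sgn(B_{ji})\rho_ih_j\}$\\
column & $j$ is awake & $2\beta|\hat B_{ji}|w_j/h_i$ & $z_i\leftarrow z_i+\sgn(B_{ji})\rho_jh_i$\\
tracking & $j$ is not retired & $2\beta|B_{ji}|w_i/\gamma_j$ & $\tilde H_j\leftarrow\tilde H_j-\sgn(B_{ji})\rho_i\gamma_j$
\end{tabular}
\end{center}

\textbf{Rules.} Apply the following, in this order, as soon as their conditions hold.
\begin{enumerate}
\item \emph{Averaging step.} If $|z_k-\bar z_k|\ge\beta\bar z_k$, replace both $z_k$ and $\bar z_k$ by $(z_k+\bar z_k)/2$.
\item \emph{Doubling.} After every $Q$-th jump of $z_i$ made with $h_i=g_i$, double $g_i$.
\item \emph{Refreshing.} If $j$ is not retired and $2\beta G_j$ reaches a new multiple of $\sqrt{s_j}$, set $\tilde H_j\leftarrow H_j$.
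\item \emph{Status.} A row with $G_j=4T$ retires permanently. Otherwise, a sleeping row wakes if $\tilde H_j\le0$, and an awake row falls asleep if $\tilde H_j\ge1$. When $j$ ceases to be awake, set $z_j=\bar z_j=1$.
\item \emph{Primal stop.} If $X_0=T$, return $\hat x=(X_1,\dots,X_n)/T$.
\item \emph{Dual stop.} If $\bar z_0\ge8$, or $\bar z_i\ge\Lambda p_i$ for some $i\ge1$, let $R=\eta Y+\frac\eta6W$ and return
\[
\hat y_j=Y_j+R_j+3/m\quad(j\in P),\qquad \hat y_j=Y_j-R_j\quad(j\in C).
\]
\end{enumerate}
\end{algorithm}

Our results are the following three theorems. We write $y(S)=\sum_{j\in S}y_j$.

\begin{theorem}\label{thm:core}
With probability at least $4/5$, Algorithm~\ref{alg:main} stops within
\begin{equation}\label{eq:cost}
\tO\Big(\frac N{\beta^2}+\frac{\beta\sqrt{Nm}}{\epsilon}+\frac{\beta^2n}{\epsilon^2}\Big)
\end{equation}
operations and returns either an $\epsilon$-feasible $\hat x$, or a vector $\hat y\ge0$ with
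\begin{equation}\label{eq:dual}
\sum_{j\in P}\hat y_jA_{j:}\ge\sum_{j\in C}\hat y_jA_{j:}
\qquad\text{and}\qquad
0<\hat y(P)\le(1+\epsilon)\,\hat y(C).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:mixed}
Given any system~\eqref{eq:mixed}, one can find either an $\epsilon$-feasible point or a certificate of infeasibility, namely $y\ge0$ with $\sum_{j\in P}y_jA_{j:}\ge\sum_{j\in C}y_jA_{j:}$ and $y(P)<y(C)$. The output is always correct, and the expected running time is $\tO(N+N^{2/3}m^{1/3}/\epsilon^{2/3}+\sqrt{Nn}/\epsilon)$.
\end{theorem}

\begin{theorem}\label{thm:main}
Given the LPs~\eqref{eq:cov} and~\eqref{eq:pack}, one can find a cover of cost at most $(1+\epsilon)\opt$ and a packing of value at least $(1-\epsilon)\opt$. The output is always correct, and the expected running time is $\tO(N+N^{2/3}D^{1/3}/\epsilon^{2/3}+\sqrt{Nd}/\epsilon)$.
\end{theorem}

The rates are chosen so that the jumps make up, in the mean, for the use of anchors in the drift. Ignoring the truncation at $1$, the drift plus the sum over clocks of rate times jump is
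\begin{equation}\label{eq:mean}
(\hat B^Ty)_i\ \text{ for }z_i,
\qquad
-(Bx)_j\ \text{ for $z_j$ ($j$ awake) and for $\tilde H_j$ ($j$ not retired)}.
\end{equation}

We record two basic lemmas, both proved in Appendix~\ref{app:proofs}. The first says that the iterates stay close to their anchored values.

\begin{lemma}\label{lem:state}
At all times, $\bar z_k>0$ and $\bar z_k/2\le z_k\le2\bar z_k$, and rows have $z_j,\bar z_j\le1$. Between events,
\[
\tfrac34\bar z_k\le z_k\le\tfrac54\bar z_k,\qquad |\rho_k|\le1,\qquad w_i\le\tfrac54x_i,\qquad x_0\ge\tfrac1{10},
\]
and every awake row has $w_j\le\frac54(y_j+c_j)$ and $\eta w_j\le\frac54y_j$.
\end{lemma}

The second gives the cost of the simulation. It relies on the fact that waking a row does not require reading it.

\begin{lemma}\label{lem:implement}
Algorithm~\ref{alg:main} can be implemented with $\tO(N)$ operations for the start and the output, $\tO(1)$ amortized operations per ring, and $\tO(s_k)$ amortized operations per averaging, doubling or refreshing at index $k$.
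\end{lemma}

Since $x_0\ge1/10$, the run lasts at most $10T$ units of time. For now we allow the possibility that infinitely many events accumulate, in which case the run ends at the accumulation point without output. Until the proof of Theorem~\ref{thm:core}, we fix good shifts, and probabilities refer to the clocks.

\subsection{Sampling Step}\label{sec:sampling}

Let $M_i$ be the noise, from time $0$, of the column clocks acting on $z_i$. Let $M_j$ be that of the row clocks acting on $z_j$, with jumps measured before truncation.

\begin{lemma}\label{lem:noise}
With probability at least $0.99$, the following hold throughout the run.
\begin{enumerate}
\item $|\tilde H_j-H_j|\le1$ for every row, up to its retirement.
\item $|M_j|\le1/2$ for every row.
\item $M_i\le p_i+\frac\eta6(|B|^TW)_i$ for every column.
\end{enumerate}
Moreover, in every run each cap is doubled $O(L)$ times.
\end{lemma}
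\begin{proof}
We apply Lemma~\ref{lem:conc} to the tracking, row and column clocks, with $b_q$ equal to $\gamma_j$, $h_j$ and $h_i$ respectively.

(1) By~\eqref{eq:mean}, $\tilde H_j-H_j$ is the noise of the tracking clocks of row $j$ since the last refresh, or since the start. Until the next refresh, $V$ is the increase of $2\beta G_j$, so $V\le\sqrt{s_j}$. Taking $g=\gamma_j$ and $\theta=1/(2\sqrt{s_j})$ bounds the noise by $\frac12+\frac12$ in each direction. A row has at most $8\beta T+1$ such periods.

(2) Here $V\le8\beta T$, because the clocks stop when $G_j=4T$. Take $g=\delta$ and $\theta=1/(32\beta T)\le1$. Since $\beta\delta TL=1/144$, we get $|M_j|\le\frac14+32\beta\delta TL\le\frac12$.

(3) The doublings of $g_i$ divide the run into phases. A jump with $h_i=g_i$ requires $g_i\le\delta\bar z_i\le\delta\Lambda p_i$, so there are at most $\log_2(\Lambda L)+2=O(L)$ phases. Consider a phase with cap $g$, and let $M$ and $V$ refer to this phase alone. We apply Lemma~\ref{lem:conc} once to the actual jumps with $\theta=\delta$, and once with $\Delta_q=h_i$ and $\theta=1$. This gives
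\[
M\le\delta V+\frac{gL}{\delta},\qquad \sum_{\text{rings}}h_i\le2V+gL .
\]
In a completed phase the last sum is at least $Qg$. As $L\le Q/2$, such a phase has $g\le4V/Q$.

The sum of $V$ over all phases so far is $V_i=2\beta(|\hat B|^TW)_i\le4\beta(|B|^TW)_i$. Each cap after the first is twice the cap of a completed phase. So the caps used so far sum to at most $\delta p_i/L+8V_i/Q\le(\delta p_i+\delta^2V_i)/L$. Adding the bounds on $M$ over the phases gives
\[
M_i\le p_i+2\delta V_i\le p_i+8\beta\delta(|B|^TW)_i=p_i+\tfrac\eta6(|B|^TW)_i .
\]

We have used Lemma~\ref{lem:conc} $O(mT+nL)$ times. For large $K$, the total failure probability is at most $0.01$.
\end{proof}

Call a run \emph{accurate} if it satisfies (1)--(3). In such a run no constraint is neglected for too long.

\begin{lemma}\label{lem:adm}
In an accurate run, $X(t)$ is always admissible, and every awake row has $H_j\le2$.
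\end{lemma}
\begin{proof}
An awake row has $\tilde H_j<1$, so $H_j\le2$. A sleeping row has $\tilde H_j>0$, so $H_j\ge-1$.

Suppose that $j$ wakes at time $t_0$. Then $t_0>0$ because $\xi_j\ge8$, and $H_j(t_0)\ge-1$ by continuity. The sum $z_j+\bar z_j$ equals $2$ at time $t_0$. Averaging preserves this sum, and truncation can only lower it. By~\eqref{eq:mean}, for as long as $j$ stays awake,
\[
0<z_j+\bar z_j\le2+H_j(t)-H_j(t_0)+M_j(t)-M_j(t_0)\le H_j(t)+4 .
\]
Thus $H_j\ge-4$ up to and including the moment of retirement.

If $j$ retires, then at that moment $(|B|X)_j\ge\frac45G_j\ge3T$, so $A_{j:}X\ge2T$. For a packing row this would give $H_j\le8L-T<-4$, which we have just excluded. For a covering row it gives $H_j\ge T$ for the rest of the run.
\end{proof}

Define $f_0=\sum_{j\text{ awake}}c_j(|B|x)_j$. By Lemmas~\ref{lem:path} and~\ref{lem:adm} and the bound $x_0\ge1/10$, every accurate run satisfies
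\begin{equation}\label{eq:traffic}
\int\sum_{j\text{ awake}}c_j\,dt\le30TL=\frac{10}\eta,
\qquad
\int f_0\,dt\le24TL=\frac8\eta .
\end{equation}

\subsection{Averaging Step}\label{sec:averaging}

Let $\phi_i(z)=\ln(z/p_i)$ for columns and $\phi_j(z)=\ln z-z+1$ for rows. Note that $\phi_j$ has its maximum, $0$, at $z=1$. Our potential is
\[
\Psi=\sum_kc_k\big(\phi_k(z_k)+\phi_k(\bar z_k)\big).
\]

\begin{lemma}\label{lem:avg}
The potential starts at $0$ and never exceeds $6\ln(2\Lambda)$. An averaging step at index $k$ raises it by at least $c_k\beta^2/9$, and no other rule lowers it.
\end{lemma}
\begin{proof}
All terms vanish at the start, and the row terms are never positive. By the dual stopping rule and Lemma~\ref{lem:state}, we always have $z_i,\bar z_i\le2\Lambda p_i$. The upper bound now follows from $\sum_ic_i\le3$.

Averaging leaves the linear part of $\Psi$ unchanged, so it raises $\Psi$ by
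\[
c_k\ln\frac{(z_k+\bar z_k)^2}{4z_k\bar z_k}
=-c_k\ln\Big(1-\Big(\frac{z_k-\bar z_k}{z_k+\bar z_k}\Big)^2\Big)
\ge c_k\Big(\frac{\beta\bar z_k}{3\bar z_k}\Big)^2 .
\]
The only other rule that changes a price or an anchor sets $z_j=\bar z_j=1$, which maximizes the term of row $j$.
\end{proof}

\subsection{Coupling of Sampling and Averaging}\label{sec:coupling}

Sampling loses potential because $\Psi$ is concave. Both this loss and the rate of sampling are governed by
\[
f=\sum_{j\text{ awake}}\sum_i|B_{ji}|\,w_jw_i .
\]
The term $\eta|B|$ in $\hat B$ is there to pay for the loss. Let $\tau$ be the earlier of the end of the run and $\inf\{t:\int_0^tf_0>8/\eta\}$. By~\eqref{eq:traffic}, $\tau$ is the end of the run whenever the run is accurate. Let $r_k$ be the number of averaging steps at index $k$ up to time $\tau$.

\begin{lemma}\label{lem:coupling}
$\displaystyle \E\Big[\frac\eta4\int_0^\tau f\,dt+\frac{\beta^2}9\sum_kc_kr_k\Big]\le6\ln(2\Lambda)+16=O(L)$.
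\end{lemma}
\begin{proof}
Consider a jump of $z_k$ by $\Delta$ before truncation. We have $|\Delta|\le h_k\le\delta\bar z_k$ and $z_k\ge\frac34\bar z_k$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the jump changes $\Psi$ by at least
\[
c_k\phi_k'(z_k)\Delta-\frac{c_k\Delta^2}{z_k^2}\;\ge\; c_k\phi_k'(z_k)\Delta-2\delta w_kh_k .
\]
Truncating a jump at $1$ only increases $\Psi$. Suppressing the drift at $z_j=1$ has no effect on the rate of change of $\Psi$, because $\phi_j'(1)=0$.

We now bound the mean rate at which the drift and the jumps change $\Psi$. We have $c_i\phi_i'(z_i)=x_i$, and $c_j\phi_j'(z_j)=y_j-\eta c_j$ for awake $j$. By~\eqref{eq:mean}, the first-order terms contribute
\[
x^T\hat B^Ty-\sum_{j\text{ awake}}(y_j-\eta c_j)(Bx)_j
=\eta\,y^T|B|x+\eta\sum_{j\text{ awake}}c_j(Bx)_j
\ge\eta\big(y^T|B|x-f_0\big).
\]
The losses $2\delta w_kh_k$, multiplied by the rates, sum to $4\beta\delta f$ for the row clocks and to at most $8\beta\delta f$ for the column clocks. Together they are at most $12\beta\delta f=\eta f/4$. Lemma~\ref{lem:state} gives $f\le2(y^T|B|x+f_0)$. Hence the mean rate is at least
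\[
\eta\Big(\frac f2-2f_0\Big)-\frac{\eta f}4=\frac{\eta f}{4}-2\eta f_0 .
\]

Let $\tau_\nu$ be the earlier of $\tau$ and the $\nu$-th event, and let $r_k^\nu$ count the averaging steps at $k$ up to $\tau_\nu$. Up to this time all prices, their reciprocals and all rates are bounded, so the compensated sum of the jumps of $\Psi$ at rings has mean zero. Adding the effect of the rules from Lemma~\ref{lem:avg}, we obtain
\[
6\ln(2\Lambda)\ge\E\,\Psi(\tau_\nu)\ge
\E\Big[\int_0^{\tau_\nu}\Big(\frac{\eta f}4-2\eta f_0\Big)dt+\frac{\beta^2}9\sum_kc_kr_k^\nu\Big].
\]
The definition of $\tau$ gives $2\eta\int_0^{\tau_\nu}f_0\le16$. The lemma follows by monotone convergence as $\nu\to\infty$.
\end{proof}

\begin{lemma}\label{lem:work}
The expected number of operations up to time $\tau$ is bounded by~\eqref{eq:cost}.
\end{lemma}
\begin{proof}
We add up the costs in Lemma~\ref{lem:implement}, using that the expected number of rings of a clock is the expected integral of its rate.
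\begin{enumerate}
\item \emph{Averaging and doubling.} By~\eqref{eq:weights} and Lemma~\ref{lem:coupling}, $\E\sum_ks_kr_k\le2N\,\E\sum_kc_kr_k=O(NL/\beta^2)$. Each cap doubles $O(L)$ times, at total cost $\tO(N)$.
\item \emph{Row and column clocks.} By~\eqref{eq:weights}, $1/\bar z_k\le nw_k$. So the row clocks, together with the column clocks for which $h_i=\delta\bar z_i$, have total rate at most $6\beta nf/\delta$. By Lemma~\ref{lem:coupling}, they ring $O(\beta nL/(\delta\eta))$ times in expectation. All other column rings have $h_i=g_i$, and the doubling rule limits these to $O(nQL)$. Both bounds are $\tO(\beta^2n/\epsilon^2)$.
\item \emph{Tracking and refreshing.} The tracking clocks of row $j$ have integrated rate at most $8\beta T/\gamma_j=32\beta TL\sqrt{s_j}$. The row is refreshed at most $8\beta T/\sqrt{s_j}$ times, at cost $\tO(s_j)$ each. Since $\sum_j\sqrt{s_j}\le\sqrt{2Nm}$, the total is $\tO(\beta\sqrt{Nm}/\epsilon)$.\qedhere
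\end{enumerate}
\end{proof}

\subsection{Extracting Primal and Dual Solutions}\label{sec:extract}

It remains to check the output and to deduce the theorems.

\begin{lemma}\label{lem:output}
If an accurate run returns $\hat x$, then $\hat x$ is $\epsilon$-feasible. If it returns $\hat y$, then $\hat y\ge0$ and~\eqref{eq:dual} holds.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:adm} and~\eqref{eq:primal}.

For the second, Lemma~\ref{lem:state} gives $R\le(\eta+\frac5{24})Y\le Y/2$, so $\hat y\ge Y/2\ge0$. Also $\hat y(P)>0$, since $P\ne\emptyset$. Averaging preserves $z_i+\bar z_i$. Thus~\eqref{eq:mean} and part (3) of Lemma~\ref{lem:noise} give
\begin{equation}\label{eq:column}
0<z_i+\bar z_i=2p_i+(\hat B^TY)_i+M_i\le3p_i+(B^TY)_i+(|B|^TR)_i .
\end{equation}
For $i\ge1$, the right side equals $\sum_{j\in P}\hat y_jA_{ji}-\sum_{j\in C}\hat y_jA_{ji}$. This proves the first part of~\eqref{eq:dual}.

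For $i=0$, the right side equals $3+Y(C)-Y(P)+\|R\|_1$. Therefore
\[
\hat y(P)-\hat y(C)\le Y(P)-Y(C)+\|R\|_1+3\le6+2\|R\|_1-(z_0+\bar z_0).
\]
By Lemma~\ref{lem:state} and~\eqref{eq:traffic}, $\|W\|_1\le\frac54(\|Y\|_1+10/\eta)$. So $2\|R\|_1\le3\eta\|Y\|_1+5\le6\eta\|\hat y\|_1+5$, and
\[
\hat y(P)-\hat y(C)\le6\eta\|\hat y\|_1+11-(z_0+\bar z_0).
\]
The column $i$ that caused the stop has just been averaged, so $z_i=\bar z_i$. If $i=0$, then $z_0+\bar z_0\ge16$. If $i\ge1$, then~\eqref{eq:column} gives $2\Lambda p_i\le\sum_{j\in P}\hat y_jA_{ji}\le mp_i\|\hat y\|_1$, so $\eta\|\hat y\|_1\ge14$. In both cases $\hat y(P)-\hat y(C)\le7\eta\|\hat y\|_1$. As $\eta\le\epsilon/36$, we conclude that
\[
\hat y(P)\le\frac{1+7\eta}{1-7\eta}\,\hat y(C)\le(1+\epsilon)\,\hat y(C).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
The shifts are good with probability at least $0.99$. Given good shifts, the run is accurate with probability at least $0.99$. By Markov's inequality, with probability at least $0.9$ the work up to time $\tau$ is at most ten times the bound of Lemma~\ref{lem:work}. All three hold with probability at least $0.88$. In that case $\tau$ is the end of the run and there are finitely many events, so the algorithm stops within the stated bound. Its output is correct by Lemma~\ref{lem:output}.
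\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
If a variable occurs in no packing row, make it large enough to satisfy all rows in which it occurs, and delete it together with those rows. A certificate for the remaining system extends by zeros, and if nothing remains we are done. So we may make the assumption of Section~\ref{sec:reduction}. Choose
\[
\beta=\tfrac14\min\big\{1,\ (\epsilon^2N/m)^{1/6},\ (\epsilon^2N/n)^{1/4}\big\}.
\]
Since $N\ge\max\{m,n\}$, we have $\beta\ge\sqrt\epsilon/4$. The three terms of~\eqref{eq:cost} satisfy
\[
\frac N{\beta^2}=16\max\Big\{N,\frac{N^{2/3}m^{1/3}}{\epsilon^{2/3}},\frac{\sqrt{Nn}}\epsilon\Big\},
\qquad
\frac{\beta\sqrt{Nm}}\epsilon\le\frac{N^{2/3}m^{1/3}}{\epsilon^{2/3}},
\qquad
\frac{\beta^2n}{\epsilon^2}\le\frac{\sqrt{Nn}}\epsilon .
\]
Divide the packing rows of $A$ by $1+2\epsilon$, and run Algorithm~\ref{alg:main} for the number of operations allowed by Theorem~\ref{thm:core}. Check the output in time $O(N)$, and repeat if it is missing or incorrect. The expected number of attempts is at most $5/4$.

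A correct $\hat x$ is $4\epsilon$-feasible for the unscaled system, because $(1+\epsilon)(1+2\epsilon)\le1+4\epsilon$. Given a correct $\hat y$, divide its entries in $P$ by $1+2\epsilon$. By~\eqref{eq:dual}, the result is a certificate of infeasibility for the unscaled system. Replacing $\epsilon$ by $\epsilon/4$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa=(1+\epsilon)/(1-\epsilon)$. We claim that for any $v>0$, one call to Theorem~\ref{thm:mixed} yields a cover of cost at most $\kappa v$ or a packing of value at least $v$. The call has $d$ variables, $D+1$ rows and at most $2N$ non-zeros.
\begin{itemize}
\item If $n\le m$, use the system $Ax\ge\vone$, $\vone^Tx/v\le1$. An $\epsilon$-feasible $x$ gives the cover $x/(1-\epsilon)$. A certificate is a pair $(y,\mu)\ge0$ with $A^Ty\le(\mu/v)\vone$ and $\mu<\vone^Ty$. Here $\mu>0$, since $y\neq0$ and $A$ has no zero row. So $vy/\mu$ is the required packing.
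\item If $m<n$, use the system $A^Ty\le\vone$, $\vone^Ty/(\kappa v)\ge1$. An $\epsilon$-feasible $y$ gives the packing $y/(1+\epsilon)$. A certificate is a pair $(x,\mu)\ge0$ with $Ax\ge\frac{\mu}{\kappa v}\vone$ and $\vone^Tx<\mu$. So $\kappa vx/\mu$ is the required cover.
\end{itemize}
Let $\alpha=\min_j\|A_{j:}\|_\infty$. Weight $1/\alpha$ on a minimizing row is a packing. Covering each row through its largest entry gives a cover of cost at most $m/\alpha$. Starting from these, keep the best packing value $a$ and the best cover cost $b$, and apply the claim with $v=\sqrt{ab/\kappa}$. In either outcome, the new value of $\ln(b/(\kappa a))$ is at most half the old one. After $O(\log(N/\epsilon))$ calls we have $b\le\kappa^2a$. Since $a\le\opt\le b$, the theorem follows on dividing $\epsilon$ by a constant.
\end{proof}

\appendix
\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
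Let $a=\theta/g$, and consider
\[
Z(t)=\exp\Big(a\sum_{\text{rings in }(\sigma,t]}\Delta_q-\int_\sigma^t\sum_q\lambda_q\big(e^{a\Delta_q}-1\big)\Big).
\]
A ring of $q$ multiplies $Z$ by $e^{a\Delta_q}$, and the integral compensates exactly for this. So $Z$ is a non-negative local martingale starting at $1$. By the maximal inequality for non-negative supermartingales, it exceeds $e^L$ with probability at most $e^{-L}$. (If events may accumulate, apply this up to the $\nu$-th event and let $\nu\to\infty$.) We have $e^u-1\le u+u^2$ for $|u|\le1$, and $a^2\Delta_q^2\le a\theta b_q$. Hence $Z\ge\exp(a(M-\theta V))$, and $Z\le e^L$ implies $M\le\theta V+gL/\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:state}]
We use induction over the events. Row prices are truncated at $1$, and averaging preserves positivity and the bound $z_j,\bar z_j\le1$. Between events, the averaging rule keeps $|z_k-\bar z_k|\le\beta\bar z_k\le\bar z_k/4$. This gives
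\[
w_k\le\tfrac54\,c_k/z_k,\qquad |c_k/z_k-w_k|\le\tfrac43\beta w_k ,
\]
and hence the bounds on $w_i$ and $\rho_i$. For an awake row, $y_j-\bar y_j=c_j/z_j-w_j+\eta c_j$, and $\eta c_j\le\beta w_j/4$. So $|\rho_j|\le1$. Other rows have $\rho_j=0$. The two bounds on $w_j$ follow from $c_j/z_j\le y_j+c_j$ and from
\[
y_j-\eta c_j/z_j=c_j(1-\eta)(1/z_j-1)\ge0 .
\]
Before the stop we have $\bar z_0<8$, so $z_0\le10$ and $x_0\ge1/10$. Finally, a jump moves $z_k$ by at most $\delta\bar z_k\le\bar z_k/4$, so it leaves $z_k$ in $[\bar z_k/2,\,2\bar z_k]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
\emph{Clocks.} For each row $j$, whatever its status, keep two balanced trees of partial sums over its non-zeros. Their leaf weights are $|B_{ji}|w_i$ and $|\hat B_{ji}|/h_i$, and we call their totals $\Sigma_j$ and $\Sigma_j'$. When they run, the row, column and tracking clocks of row $j$ have total rates $2\beta\Sigma_j/h_j$, $2\beta w_j\Sigma'_j$ and $2\beta\Sigma_j/\gamma_j$. One more tree holds these $3m$ rates, with zeros for clocks that are not running. All rates are constant between events. So the next ring is found by drawing an exponential waiting time and descending two trees. If a rule applies earlier, we discard the draw, which is valid because the exponential distribution is memoryless.

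\emph{Drift.} Keep all the numbers $(B\bar x)_j$ and $(\hat B^T\bar y)_i$. Between the events that affect it, each of $z_k$, $\tilde H_j$, $G_j$ and $W_j$ is an affine function of time, truncated at $1$ in the case of $z_j$. The integrals $X_i$ and $Y_j$ then have closed forms with at most one logarithm. We store each quantity with the time of its last update, and we evaluate it in $O(1)$ operations when it is read or when its formula changes. The time at which drift alone would trigger a given rule at a given index solves an affine equation, or takes one exponential in the case of $X_0=T$. These times are kept in a priority queue.

\emph{Costs.} A ring reads one $\rho_k$ and changes one price or estimate, at cost $\tO(1)$. Averaging or doubling at column $i$ changes $w_i$ or $h_i$, which affects the data of $s_i$ rows. Averaging at row $j$ changes its rates and $\bar y_j$, which affects the drift of $s_j$ columns. Refreshing row $j$ reads $s_j$ coordinates of $X$. Each affected item costs $\tO(1)$.

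When a row wakes, $\bar y_j$ remains $0$. No column drift changes, so the cost is $\tO(1)$. The same holds when a row falls asleep or retires, unless $\bar z_j\ne1$. In that case the cost is $\tO(s_j)$, and we charge it to an averaging step at $j$ in the same period of being awake. Finally, $\tilde H_j$ is affine between consecutive tracking rings of row $j$, refreshes of row $j$, and averaging steps at columns meeting row $j$. Each such stretch, including its first instant, contains $O(1)$ changes of the status of $j$. We charge them to the event that began the stretch, or to the start.
\end{proof}

\end{document}
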